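\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\def\bbe{{\mathbb E}}
\def\bbp{{\mathbb P}}
\def\bbr{{\mathbb R}}
\def\Var{{\rm Var}\,}
\def\cE{{\mathcal E}}
\def\cC{{\mathcal C}}
\def\Scx{S^{\rm cx}_d}
\def\Scv{S^{\rm cv}_d}

\begin{document}
\title{Optimal Shifts in the Majorant Method for Infinitely Divisible
Vectors with IID Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Houdr\'e and Reynaud-Bouret obtain dimension free deviation rates for Lipschitz
functions of infinitely divisible vectors in $\bbr^d$ by passing to a majorant
with bounded discrete gradient, which shifts the mean by order $\sqrt d$. For iid
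components with an exponential moment, we show that this method cannot give such
rates with a shift of smaller order, even for convex functions. We then let the
bound $V$ on the squared discrete gradient grow with $d$. For convex $1$-Lipschitz
functions, the worst shift drops from a power of $d$ to a constant at
$V\sim\log d/\log\log d$ for Poisson components of mean one, and at
$V\sim4\log\log d$ for standard symmetric exponential components.
\end{abstract}

In this note we find out how much can be gained by optimizing the method
through which \cite{hr} reaches dimension free concentration for infinitely
divisible (i.d.) vectors.

Throughout, $X=(X_1,\dots,X_d)$ has iid components. Their law $\mu$ is i.d.,
without Gaussian component and with L\'evy measure $\tilde\nu\not\equiv0$, and
$\bbe e^{t|X_1|}<+\infty$ for some $t>0$. We write
$\sigma^2=\Var X_1=\int u^2\tilde\nu(du)$. Lipschitz constants refer to the
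Euclidean norm $\|\cdot\|$, and $C,c$ denote positive constants which, unless
otherwise said, depend on $\mu$ only. For $\phi:\bbr^d\to\bbr$, let
$$D_{k,u}\phi(x)=\phi(x+ue_k)-\phi(x),\qquad
\Gamma\phi(x)=\sum_{k=1}^d\int_\bbr|D_{k,u}\phi(x)|^2\,\tilde\nu(du),$$
where $e_1,\dots,e_d$ is the canonical basis. Suppose that
$|D_{k,u}\phi|\le b_k|u|$, let
$M=\sup\{t:\max_k\bbe e^{tb_k|X_k|}<+\infty\}$, and let
$$h_\phi(t)=\sup_{x\in\bbr^d}\sum_{k=1}^d\int_\bbr|D_{k,u}\phi(x)|^2\,
\frac{e^{tb_k|u|}-1}{b_k|u|}\,\tilde\nu(du).$$
The basic inequality, Theorem~1 of \cite{hr}, is
\begin{equation}\label{hr}
\bbp(\phi(X)\ge\bbe\phi(X)+x)\le e^{-\int_0^xh_\phi^{-1}(s)ds},
\qquad 0<x<h_\phi(M^-).
\end{equation}
(For Poisson components, see also \cite{bl2}.) Since
$h_\phi(t)\ge t\sup\Gamma\phi$, the right hand side is at least
$\exp(-x^2/(2\sup\Gamma\phi))$. Now $\sup\Gamma f$ can equal $d\sigma^2$ for a
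$1$-Lipschitz $f$, as it does for $f=\|\cdot\|$. The remedy in \cite{hr}, also used
in \cite{bhp,hmr}, is to apply \eqref{hr} to a majorant $\phi\ge f$. This is
$\max(\|x\|,\varepsilon\bbe\|X\|)$ for the Euclidean norm (Corollary~3 there),
$\bbe f(X)+(\bbe\|x-X\|^2)^{1/2}$ for a $1$-Lipschitz $f$ (Theorem~2), and an
affine function for a concave $f$ (Corollary~6). The rate becomes dimension free,
but the deviations are counted from $\bbe\phi(X)$, which can exceed $\bbe f(X)$
by a multiple of $\sqrt d$. The paper \cite{hr} ends by asking whether this shift
can be removed.

We ask what the best majorant achieves. For $V>0$, let
$$S(f,V)=\inf\left\{\bbe\phi(X)-\bbe f(X):\ \phi\mbox{ Lipschitz},\
\phi\ge f\mbox{ and }\Gamma\phi\le V\mbox{ on }\bbr^d\right\},$$
and let $\Scx(V)$, respectively $\Scv(V)$, be the supremum of $S(f,V)$ over the
convex, respectively concave, $1$-Lipschitz functions $f$ on $\bbr^d$.

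We first show that the order $\sqrt d$ cannot be lowered when the rate is
dimension free (Theorem~\ref{lower} and Corollary~\ref{every}). On the other
hand, the shift is at most a power of $\log d$, for convex and for concave
functions, once $V$ is a large enough power of $\log d$ (Theorems~\ref{convex}
and \ref{concave}). For convex functions and for the two main examples of
\cite{hr}, we locate the transition with its exact constant
(Theorems~\ref{poisson} and \ref{expo}). Our lower bounds concern what
\eqref{hr} can give through a majorant. They do not say that concentration
itself fails (see Remark~\ref{last}).

Three standard facts will be used. The first is Chen's inequality \cite{c}:
for $\phi$ Lipschitz,
\begin{equation}\label{chen}
\Var\phi(X)\le\bbe\Gamma\phi(X).
\end{equation}
For the second, view $X_k$ as the value at time one of a L\'evy process, and let
$J_k$ be the list of its jumps up to that time. The Mecke formula
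\cite[Chapter~4]{lp} gives, for Borel $G,w\ge0$,
\begin{equation}\label{mecke}
\bbe\int_\bbr G(X+ue_k)w(u)\tilde\nu(du)=\bbe\Big[G(X)\sum_{u\in J_k}w(u)\Big].
\end{equation}
The same holds with two added jumps, the sum then running over ordered pairs of
distinct entries of $J_k$. The third is Cantelli's inequality: for $q>0$,
\begin{equation}\label{cantelli}
\bbp(Z\le r)\ge q\quad\Longrightarrow\quad
\bbe Z\le r+\sqrt{\frac{1-q}{q}\,\Var Z}.
\end{equation}
For $\psi$ convex, $\nabla\psi=(\partial_1\psi,\dots,\partial_d\psi)$ denotes the
subgradient of least norm, written $\psi'$ when $d=1$.

Our lower bounds come from perturbing $\mu$ so that the mean of a convex function
moves more than the mean of any $\phi$ with $\Gamma\phi\le V$.

\begin{lem}\label{move}
Let $v(x,u)$ be a bounded Borel function on $\bbr^2$ which vanishes for $u$
outside a compact subset of $\bbr\setminus\{0\}$, and let
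$\cE=\bbe\int v(X_1,u)^2\tilde\nu(du)$. Assume that there is a function $p$, with
$|p|\le B$, such that for all Lipschitz $g:\bbr\to\bbr$,
\begin{equation}\label{div}
\bbe\int_\bbr(g(X_1+u)-g(X_1))v(X_1,u)\tilde\nu(du)=\bbe[g(X_1)p(X_1)].
\end{equation}
For $|\tau|<1/B$, let $X^\tau$ have iid components of law $(1+\tau p)\mu$.
Then, for every Lipschitz $\phi$ with $\Gamma\phi\le V$,
$$|\bbe\phi(X^\tau)-\bbe\phi(X)|\le|\tau|\sqrt{\frac{dV\cE}{1-|\tau|B}}.$$
\end{lem}

\begin{proof}
Taking $g=1$ shows that $(1+\tau p)\mu$ is a probability measure. Differentiating
the product measure and using \eqref{div} in each coordinate,
$$\frac{d}{ds}\bbe\phi(X^s)=\bbe\sum_{k=1}^d\int_\bbr D_{k,u}\phi(X^s)\,
\frac{v(X^s_k,u)}{1+sp(X_k^s)}\,\tilde\nu(du).$$
By the Cauchy--Schwarz inequality, for $|s|\le|\tau|$, the square of this
derivative is at most
$$Vd\;\bbe\int_\bbr\frac{v(X_1,u)^2}{1+sp(X_1)}\,\tilde\nu(du)
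\le\frac{dV\cE}{1-|\tau|B}.$$
Integrating in $s$ gives the result.
\end{proof}

\begin{lem}\label{test}
Let $B\ge1$, and let $g:\bbr\to\bbr$ be convex and $B$-Lipschitz with
$\bbe g'(X_1)^2\le1$. Let $A\subset\bbr^2$ be such that
$v(x,u)=(g(x+u)-g(x)){\bf 1}_A(x,u)$ satisfies the hypotheses of
Lemma~\ref{move} with this $B$. Then, for $0<\eta<1$ and $d\ge4B^2/\eta^2$,
$$\min(\Scx(V),\Scv(V))\ge\frac{\eta\sqrt{d\cE}}{B}
\left(\sqrt{\frac{\cE}{1+2\eta}}-\sqrt{\frac{V}{1-\eta}}\right)
-\frac{6\sigma B^2}{\eta}.$$
\end{lem}

\begin{proof}
Let $F(x)=((1+2\eta)d)^{-1/2}\sum_kg(x_k)$, and let $f$ be the supremum of the
$1$-Lipschitz affine minorants of $F$. At any $x$ with
$\sum_kg'(x_k)^2\le(1+2\eta)d$, the function $F$ has a subgradient of norm at
most one. Such points exist, so $f$ is finite, convex and $1$-Lipschitz, and
$f\le F$ with equality at these points.

Let $|\tau|\le\eta/B$. The variable $g'(X_1^\tau)^2$ has mean at most $1+\eta$ and
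variance at most $2B^2$. By Chebyshev's inequality,
$$\bbp(f(X^\tau)\ne F(X^\tau))\le\frac{2B^2}{\eta^2d}\le\frac12.$$
Since $F-f$ is $2B$-Lipschitz and $\bbe\|X^\tau-\bbe X\|^2\le2\sigma^2d$, the
variance of $(F-f)(X^\tau)$ is at most $8B^2\sigma^2d$. Thus \eqref{cantelli}
gives $0\le\bbe(F-f)(X^\tau)\le6\sigma B^2/\eta$. Moreover, \eqref{div} gives
$\bbe[g(X_1)p(X_1)]=\cE$, and therefore
$$\left|\bbe f(X^\tau)-\bbe f(X)-\tau\cE\sqrt{\frac{d}{1+2\eta}}\right|
\le\frac{6\sigma B^2}{\eta}.$$
Now, whenever $\phi\ge f$,
\begin{equation}\label{compare}
\bbe\phi(X)-\bbe f(X)\ge\bbe f(X^\tau)-\bbe f(X)-|\bbe\phi(X^\tau)-\bbe\phi(X)|.
\end{equation}
Apply \eqref{compare} and Lemma~\ref{move} to $f$ with $\tau=\eta/B$, and to $-f$
with $\tau=-\eta/B$.
\end{proof}

Lemma~\ref{test} leads to the best constant in a one dimensional inequality which
bounds the right hand side of \eqref{chen} by the usual energy:
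$$\kappa=\sup\left\{\bbe\int_\bbr(g(X_1+u)-g(X_1))^2\tilde\nu(du)\right\}
\in[\sigma^2,+\infty],$$
where the supremum is over the convex Lipschitz $g:\bbr\to\bbr$ with
$\bbe g'(X_1)^2\le1$.

\begin{thm}\label{lower}
If $0<V<\kappa$, there exists $c=c(\mu,V)>0$ such that, for all large $d$,
$$\Scx(V)\ge c\sqrt d\qquad\mbox{and}\qquad\Scv(V)\ge c\sqrt d.$$
Moreover, $\kappa=+\infty$ whenever the interval
$\{s\in\bbr:\bbe e^{sX_1}<+\infty\}$ is open. This is so if $\tilde\nu$ has bounded
support, and for the gamma, geometric and symmetric exponential laws.
\end{thm}

\begin{proof}
Choose $g$ in the definition of $\kappa$ for which the expectation exceeds $V$.
Let $\nu_n$ be the restriction of $\tilde\nu$ to $\{1/n\le|u|\le n\}$. By
\eqref{mecke}, the finite measure $\mu*\nu_n$ has a density $r_n$ with respect to
$\mu$. Let
$$A=\{(x,u):1/n\le|u|\le n,\ r_n(x+u)\le N\},$$
and define $v$ as in Lemma~\ref{test}. By monotone convergence, $\cE>V$ if first
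$n$ and then $N$ are chosen large enough. The left hand side of \eqref{div} is
integration against a signed measure whose variation is dominated by
$\|v\|_\infty(N+\nu_n(\bbr))\mu$. So a bounded $p$ exists, and Lemma~\ref{test}
with a small $\eta$ proves the first assertion.

For the second, we may assume by symmetry that $\tilde\nu(0,+\infty)>0$. Let
$M_+=\sup\{s:\bbe e^{sX_1}<+\infty\}$ and $0<2s<M_+$. Let $g_n(x)=e^{sx}$ for
$x\le n$, continued by its tangent for $x>n$. Then
$\bbe g_n'(X_1)^2\le s^2\bbe e^{2sX_1}$, and Fatou's lemma gives
\begin{equation}\label{exptest}
\kappa\ge\frac1{s^2}\int_\bbr(e^{su}-1)^2\tilde\nu(du).
\end{equation}
If $M_+=+\infty$, let $s\to+\infty$. Otherwise $\bbe e^{M_+X_1}=+\infty$ by
hypothesis, that is, $\int_1^\infty e^{M_+u}\tilde\nu(du)=+\infty$
\cite[Theorem~25.17]{sa}, and we let $s\uparrow M_+/2$.
\end{proof}

When the exponential weight in $h_\phi$ is taken into account, no further
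hypothesis on $\mu$ is needed.

\begin{cor}\label{every}
For all $t,H>0$, there exists $c=c(\mu,t,H)>0$ with the following property. For
all large $d$, there is a convex $1$-Lipschitz $f$ on $\bbr^d$ such that every
Lipschitz $\phi\ge f$ with $h_\phi(t)\le H$ satisfies
$\bbe\phi(X)\ge\bbe f(X)+c\sqrt d$.
\end{cor}

\begin{proof}
Let $\rho(du)=|u|^{-1}(e^{t|u|}-1)\tilde\nu(du)$. Keep $\mu$ fixed, and replace
$\tilde\nu$ by $\rho$ in \eqref{div} and in the definitions of $\Gamma$, $\cE$ and
$\kappa$. As $\rho$ has a locally bounded density with respect to $\tilde\nu$, the
proofs of the two lemmas, of the first part of Theorem~\ref{lower} and of
\eqref{exptest} are unchanged. The new $\kappa$ is infinite. Indeed, the case
$M_+=+\infty$ is as before, and otherwise the integral in \eqref{exptest}
diverges as soon as $2s+t>M_+$.

So there is a convex $1$-Lipschitz $f_0$ such that
$\bbe\phi(X)\ge\bbe f_0(X)+c\sqrt d$ whenever $\phi\ge f_0$ and the new
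$\Gamma\phi$ is at most $H$. Let $f=\max(f_0,\|\cdot\|-R)$, with $R$ so large that
$\bbe f(X)\le\bbe f_0(X)+1$. If $\phi\ge f$, then $b_k\ge1$ for all $k$. Since
$(e^{tb|u|}-1)/b$ increases with $b$, the new $\Gamma\phi$ is at most $h_\phi(t)$,
and the result follows.
\end{proof}

Thus no choice of majorant improves the order of the shift in Theorem~2 of
\cite{hr}. To see that Theorem~\ref{lower} identifies the right quantity, we now
construct majorants. For $\lambda\ge1$, let
$$\Gamma_\lambda^+\phi(x)=\frac1{\lambda^2}\sum_{k=1}^d
\int_\bbr(D_{k,\lambda u}\phi(x))_+^2\,\tilde\nu(du).$$
If $\psi$ is convex, then
\begin{equation}\label{slopes}
u\,\partial_k\psi(x)\le D_{k,u}\psi(x)\le\frac{D_{k,\lambda u}\psi(x)}{\lambda}
\le u\,\partial_k\psi(x+\lambda ue_k).
\end{equation}
If $\psi$ is also $1$-Lipschitz, it follows that
\begin{equation}\label{twosided}
\Gamma\psi\le\Gamma^+_\lambda\psi+\sigma^2.
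\end{equation}

\begin{lem}\label{least}
Let $f$ be convex and $1$-Lipschitz, let $\lambda\ge1$ and let $W>\sigma^2$. The
class $\cC$ of Lipschitz functions $\phi\ge f$ with $\Gamma_\lambda^+\phi\le W$ has
a least element $\psi_\lambda$. This function is convex and $1$-Lipschitz, and
$\Gamma^+_\lambda\psi_\lambda=W$ on $\{\psi_\lambda>f\}$. In particular, for any
random vector $Y$,
\begin{equation}\label{contact}
\bbp(\psi_\lambda(Y)\ne f(Y))\le\frac{\bbe\Gamma_\lambda^+\psi_\lambda(Y)}{W}.
\end{equation}
\end{lem}

\begin{proof}
The function $\phi_L(x)=f(0)+(\|x\|^2+L^2)^{1/2}$ dominates $f$, and
$$|\lambda^{-1}D_{k,\lambda u}\phi_L-u\,\partial_k\phi_L|
\le\min(2|u|,\lambda u^2/L).$$
Hence $\sup\Gamma_\lambda^+\phi_L\le\sigma^2+o(1)$ as $L\to+\infty$, and $\cC$ is
not empty. Let $\psi\ge f$ be the pointwise infimum of $\cC$. The map
$\phi\mapsto(\Gamma^+_\lambda\phi)^{1/2}$ is sublinear and commutes with
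translations. So, if $\phi_1,\phi_2\in\cC$ and $z\in\bbr^d$, the functions
$$\phi_1(\cdot+z)+\|z\|\qquad\mbox{and}\qquad
\tfrac12\phi_1(\cdot+z)+\tfrac12\phi_2(\cdot-z)$$
belong to $\cC$; they dominate $f$ because $f$ is $1$-Lipschitz and convex. Taking
infima, $\psi$ is $1$-Lipschitz and midpoint convex, hence convex. Given $x$, choose
$\phi_n\in\cC$ with $\phi_n(x)\to\psi(x)$. Then
$D_{k,\lambda u}\psi(x)\le\liminf_nD_{k,\lambda u}\phi_n(x)$, and Fatou's lemma
gives $\Gamma_\lambda^+\psi(x)\le W$. Thus $\psi\in\cC$.

Suppose that $\psi(x_0)>f(x_0)$ and $\Gamma_\lambda^+\psi(x_0)<W$. By dominated
convergence, $\Gamma_\lambda^+\psi$ is continuous. So there are $r,\eta>0$ such
that $\psi\ge f+\eta$ and $\Gamma_\lambda^+\psi\le W-\eta$ on the ball of center
$x_0$ and radius $r$. Let $\phi(x)=\psi(x)-\varepsilon(r-\|x-x_0\|)_+$. Outside the
ball, $D_{k,\lambda u}\phi\le D_{k,\lambda u}\psi$. Inside it,
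$(\Gamma_\lambda^+\phi)^{1/2}\le(W-\eta)^{1/2}+\varepsilon\sigma\sqrt d$. For small
$\varepsilon>0$ we get $\phi\in\cC$ and $\phi(x_0)<\psi(x_0)$, a contradiction.
Finally, \eqref{contact} is Markov's inequality.
\end{proof}

Let $\kappa_d\ge\sigma^2$ be the supremum of $\bbe\Gamma\psi(X)$ over the convex
$1$-Lipschitz functions $\psi$ on $\bbr^d$.

\begin{thm}\label{convex}
Let $V>\kappa_d+\sigma^2$. Every convex $1$-Lipschitz $f$ has a convex
$1$-Lipschitz majorant $\psi$ with $\Gamma\psi\le V$ and
$\bbp(\psi(X)\ne f(X))\le\kappa_d/(V-\sigma^2)$. Moreover,
\begin{equation}\label{upper}
\Scx(V)\le\frac{2\kappa_d}{\sqrt{V-\sigma^2-\kappa_d}},
\end{equation}
and $\kappa_d\le\min(\kappa,C\log^2d)$ for $d\ge2$.
\end{thm}

\begin{proof}
Take $\psi=\psi_1$ with $W=V-\sigma^2$, and use \eqref{twosided} and
\eqref{contact}. By \eqref{chen}, $(\psi-f)(X)$ has variance at most $4\kappa_d$,
so \eqref{cantelli} gives \eqref{upper}.

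Now let $\psi$ be any convex $1$-Lipschitz function. Since $\partial_k\psi$ is a
subgradient of the section of $\psi$ in the $k$th variable, conditioning on the
other variables gives
$\bbe\Gamma\psi(X)\le\kappa\,\bbe\|\nabla\psi(X)\|^2\le\kappa$ when $\kappa$ is
finite. Next, let $Q_k=\sum_{u\in J_k}u^2$. By \eqref{slopes} and \eqref{mecke},
$$\bbe\Gamma_1^+\psi(X)\le\sum_{k=1}^d\bbe\left[Q_k\,\partial_k\psi(X)^2\right]
\le\bbe\max_{1\le k\le d}Q_k.$$
The variable $Q_k^{1/2}\le1+\sum_{u\in J_k}\min(u^2,|u|)$ has a finite exponential
moment. So $\bbe\max_kQ_k\le C\log^2d$, and \eqref{twosided} concludes.
\end{proof}

\begin{rem}
(i) For fixed $V$, Theorems~\ref{lower} and \ref{convex} give a dichotomy:
$\Scx(V)$ is at least of order $\sqrt d$ if $V<\kappa$, and is bounded in $d$ if
$V>\kappa+\sigma^2$. When the jumps are bounded by $R$, the majorant of
Theorem~\ref{convex} has $h_\psi(t)\le V(e^{tR}-1)/R$. For unbounded jumps, a bound
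on $\Gamma\psi$ controls only the slope of $h_\psi$ at the origin.

(ii) The constant $\kappa$ can be finite. Take the inverse Gaussian law
$\mu(dx)=q(x)e^{-x}dx$, with $q(x)=cx^{-3/2}e^{-\pi/x}$ and
$\tilde\nu(du)=u^{-3/2}e^{-u}du$, both on $(0,+\infty)$. For $g$ Lipschitz and
$u>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(g(x+u)-g(x))^2\le2(e^{u/2}-1)\int_0^ue^{-s/2}g'(x+s)^2ds.
\end{equation}
The function $\ell(s)=s^{-3/2}\min(s,2)$ is decreasing and integrable, and
integrating \eqref{cs} yields
$$\bbe\int_0^\infty(g(X_1+u)-g(X_1))^2\tilde\nu(du)
\le2\int_0^\infty g'(y)^2(q*\ell)(y)e^{-y}dy.$$
Finally $q*\ell\le Cq$, because $q$ increases near the origin while $q$ and $\ell$
are both of order $y^{-3/2}$ at infinity. Hence $\kappa<+\infty$.

(iii) Lemma~\ref{least} is Perron's method for an obstacle problem. Using
translations to pass regularity from the obstacle to the solution is classical;
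see \cite{si} for a nonlocal instance. Testing a dimension free statement on sums
$\sum_kg(x_k)$, as in Lemma~\ref{test}, is how a Poincar\'e inequality is
extracted from concentration in \cite{grs}.

(iv) Convexity cannot simply be dropped. For Poisson components of mean one, let
$f$ be the distance to $\{y\in{\mathbb Z}^d:\sum_ky_k\le d\}$. Then $f(X)$ vanishes
when $\sum_kX_k\le d$, and is at least $(\sum_kX_k-d)^{1/2}$ otherwise. By
\eqref{chen} and the central limit theorem,
$S(f,V)+\sqrt V\ge\bbe(f(X)-\bbe f(X))_+\ge cd^{1/4}$. Fluctuations of this order in
discrete product spaces go back to Gromov; see \cite{os}.
\end{rem}

Majorizing a concave function amounts to minorizing a convex one.
Lemma~\ref{least} has no direct analogue there, since a bound on $\Gamma_1^+$ is
not preserved by suprema. We get a minorant by extrapolating from two majorants.

\begin{lem}\label{extra}
In the setting of Lemma~\ref{least}, let $\lambda=1+\delta$ with $0<\delta\le1$,
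and let $\chi=(\lambda\psi_1-\psi_\lambda)/\delta$. Then
$$0\le f-\chi\le\frac{\psi_\lambda-f}{\delta}\qquad\mbox{and}\qquad
\Gamma\chi\le\frac{9(W+\sigma^2)}{\delta^2}.$$
\end{lem}

\begin{proof}
Fix $x_0$, and let
$\phi(x)=\lambda^{-1}\left(\delta f(x_0)+\psi_\lambda(\lambda x-\delta x_0)\right)$.
Then $\phi\ge f$ by the convexity of $f$, and
$\Gamma_1^+\phi(x)=\Gamma_\lambda^+\psi_\lambda(\lambda x-\delta x_0)\le W$. Hence
$\psi_1(x_0)\le\phi(x_0)$, which says that $\chi(x_0)\le f(x_0)$. The upper bound
on $f-\chi$ follows from $\psi_1\ge f$. The bound on $\Gamma\chi$ follows from
\eqref{twosided}, since $\Gamma^{1/2}$ is a seminorm at each point.
\end{proof}

\begin{thm}\label{concave}
There exists $C=C(\mu)$ such that $\Scv(V)\le C\log^2d$ for all $d\ge2$ and
$V\ge C\log^5d$.
\end{thm}

\begin{proof}
Choose $r>0$ such that $\tilde\nu$ charges $(r,+\infty)$ if it charges
$(0,+\infty)$, and likewise on the negative side. Choose $T=C\log d\ge r$ such that
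$d\int_{|u|>T}u^2\tilde\nu(du)\le C$, and let $\delta=r/T$, $\lambda=1+\delta$. We
bound $\bbe\Gamma_\lambda^+\psi(X)$ for $\psi$ convex and $1$-Lipschitz.

The range $|u|>T$ contributes at most $C$. If $0<u\le T$ and $w>r$, then
$\lambda u<u+w$. So, by \eqref{slopes} and the monotonicity of subgradients,
$$\lambda^{-2}(D_{k,\lambda u}\psi(x))_+^2\le u^2\,\partial_k\psi(x+(u+w)e_k)^2.$$
Average over $w$ with respect to the normalized restriction of $\tilde\nu$ to
$(r,+\infty)$, and treat $u<0$ symmetrically. If $N_k$ is the number of entries of
$J_k$ with modulus above $r$, the Mecke formula with two jumps gives
$$\bbe\Gamma^+_\lambda\psi(X)\le C+C\sum_{k=1}^d
\bbe\left[Q_kN_k\,\partial_k\psi(X)^2\right]\le C+C\,\bbe\max_kQ_kN_k.$$
As $Q_k^{1/2}$ and $N_k$ have exponential moments, this is at most some
$K=C\log^3d\ge\sigma^2$. Apply Lemma~\ref{extra} with $W=2K$. Then
$\Gamma\chi\le C\log^5d$. By \eqref{contact}, $\psi_\lambda(X)=f(X)$ with
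probability at least $1/2$, so \eqref{chen} and \eqref{cantelli} give
$\bbe(f-\chi)(X)\le2\sqrt{\kappa_d}/\delta\le C\log^2d$. Thus $-\chi$ is the
required majorant of $-f$.
\end{proof}

We now come to the sharp results. For Poisson components, the whole tradeoff
between the shift and $V$ can be found up to powers of $V$. Let
$L_d=\log d/\log\log d$.

\begin{thm}\label{poisson}
Let the $X_k$ be Poisson with mean one. For all integers $d\ge1$ and $V\ge4$,
\begin{equation}\label{factorial}
cV^{-9/2}\sqrt{\frac d{V!}}-1\le\Scx(V)\le CV^2\sqrt{\frac d{V!}}+C\sqrt V.
\end{equation}
The lower bound holds already for norms, and it also holds for $\Scv(V)$. For
fixed $\theta$, as $d\to+\infty$,
\begin{equation}\label{transition}
\Scx(\theta L_d)=
\begin{cases}
d^{(1-\theta)/2+o(1)}&\mbox{if }0<\theta<1,\\
O(1)&\mbox{if }\theta>1.
\end{cases}
\end{equation}
Finally, $\Scv(10L_d^2)=O(1)$.
\end{thm}

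\begin{proof}
Here $\tilde\nu=\delta_1$ and $\sigma=1$. Let $\pi_j=1/(e\,j!)$.

For the lower bound, let $m=V+4$ and $N=d\pi_m$. Since $m\le2V$ and
$m!\le m^4V!$, it is enough to prove the bound $\frac12m^{-5/2}\sqrt N-1$. This is
negative if $N<m^2$, so assume that $N\ge m^2$. Then
$n=\lceil N/(m-1)\rceil$ satisfies $n\le N/(m-2)\le d$. Consider the norm
$$f(x)=\frac1{\sqrt n}\max_{|I|=n}\sum_{k\in I}|x_k|\le\|x\|.$$
On ${\mathbb N}^d$, we have $f(x)=n^{-1/2}\sum_{j\ge1}\min(R_j(x),n)$, where
$R_j(x)$ is the number of $k$ with $x_k\ge j$.

Use Lemma~\ref{move} with $v={\bf 1}_{\{(m,1)\}}$. Then $\cE=\pi_m$,
$p=(m+1){\bf 1}_{\{m+1\}}-{\bf 1}_{\{m\}}$ and $B=m+1$. The perturbation moves a
mass $\tau\pi_m$ from $m$ to $m+1$, so the law of $R_j(X^\tau)$ depends on $\tau$
only for $j=m+1$. Let $|\tau|\le m^{-2}$ and $R=R_{m+1}(X^\tau)$. Since
$\bbp(X_1>m)\le\pi_m/m$, the binomial variable $R$ has mean
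$$d\,\bbp(X_1>m)+\tau N\le N(m^{-1}+m^{-2})\le n.$$
Hence $0\le\bbe R-\bbe\min(R,n)\le(\Var R)^{1/2}\le\sqrt n$, and
$$\left|\bbe f(X^\tau)-\bbe f(X)-\frac{\tau N}{\sqrt n}\right|\le1.$$
Now $N/\sqrt n\ge\sqrt{N(V+2)}$, while $|\tau|B\le1/(m-1)$ gives
$V/(1-|\tau|B)\le V+1$. By \eqref{compare} and Lemma~\ref{move}, with
$\tau=\pm m^{-2}$,
$$S(\pm f,V)\ge\frac{\sqrt N}{m^2}\left(\sqrt{V+2}-\sqrt{V+1}\right)-1
\ge\frac{\sqrt N}{2m^{5/2}}-1.$$

For the upper bounds, we need the fact that $\Var\psi(X)\le C$ for every convex
$1$-Lipschitz $\psi$. It is a case of the results of \cite{bg}, and here is a short
proof. For $g:{\mathbb N}\to\bbr$,
$$\sqrt{\pi_j}\,|g(j)-g(0)|\le\sum_{i=1}^j\frac{\sqrt{\pi_i}\,|g(i)-g(i-1)|}
{\sqrt{(j-i)!}},$$
so $\Var g(X_1)\le C\sum_{i\ge1}\pi_i(g(i)-g(i-1))^2$ by Young's convolution
inequality. For a section of $\psi$, each increment lies between the values of
$\partial_k\psi$ at its two ends, and $\pi_i\le\pi_{i-1}$. The Efron--Stein
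inequality then gives $\Var\psi(X)\le C\,\bbe\|\nabla\psi(X)\|^2\le C$.

We apply \eqref{contact} to a vector with slightly heavier tails than $X$. Let now
$m\ge2$ be any integer. Let $\pi_j'=\pi_j$ for $j\le m$ and $\pi'_j=\pi_mm^{m-j}$
for $j>m$, and let $Y$ have iid components with law proportional to $\pi'$. Since
$\pi_j'\le m\pi_{j+1}'$ for all $j\ge0$, \eqref{slopes} gives, for
$\lambda\in\{1,2\}$ and $\psi$ convex and $1$-Lipschitz,
$$\bbe\Gamma_\lambda^+\psi(Y)\le\sum_{k=1}^d\bbe\,\partial_k\psi(Y+\lambda e_k)^2
\le m^\lambda\,\bbe\|\nabla\psi(Y)\|^2\le m^\lambda.$$
Since $\pi'\ge\pi$, we can take $Y_k=X_k$ with probability $1/\sum_j\pi_j'$, and
otherwise draw $Y_k$ independently with law proportional to $\pi'-\pi$. Then
$$\bbe\|X-Y\|^2\le d\sum_{j>m}j^2\pi_j'\le Cdm\pi_m\le\frac{Cd}{(m-1)!}.$$
Let $f$ be convex and $1$-Lipschitz, let $W>m^\lambda$, and let
$q=1-m^\lambda/W$. By \eqref{contact}, $\psi_\lambda(Y)=f(Y)$ with probability at
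least $q$. Also, $\|X-Y\|^2>2\bbe\|X-Y\|^2/q$ with probability at most $q/2$. As
$\psi_\lambda-f$ is $2$-Lipschitz,
$$\bbp\left((\psi_\lambda-f)(X)\le C\sqrt{\frac{d}{q\,(m-1)!}}\right)\ge\frac q2.$$
The variance bound and \eqref{cantelli} now give
\begin{equation}\label{master}
\bbe(\psi_\lambda-f)(X)\le\frac{C}{\sqrt{1-m^\lambda/W}}
\left(1+\sqrt{\frac d{(m-1)!}}\right).
\end{equation}

Taking $\lambda=1$, $W=V-1$ and $m=V-2$ completes the proof of \eqref{factorial}.
If $m\sim\theta L_d$, then $m!=d^{\theta+o(1)}$. Since $\Scx$ is nonincreasing, the
first case of \eqref{transition} follows from \eqref{factorial}. For the second,
use \eqref{master} with $\lambda=1$, $W=\theta L_d-1$ and
$m=\lfloor\theta'L_d\rfloor$, where $1<\theta'<\theta$. For the last assertion, use
\eqref{master} and Lemma~\ref{extra} with $\lambda=2$, $W=10L_d^2/9-1$ and
$m=\lfloor1.01L_d\rfloor$.
\end{proof}

The other main example of \cite{hr} is the symmetric exponential law, for which
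the benchmark is Talagrand's inequality \cite{t}. Here the transition comes much
earlier.

\begin{thm}\label{expo}
Let the $X_k$ have density $e^{-|x|}/2$, and let $V=\theta\log\log d$ with
$\theta>0$ fixed. If $\theta<4$, then $\Scx(V)$ and $\Scv(V)$ are at least
$d^{1/2-o(1)}$. If $\theta>4$, then $\Scx(V)=O(1)$.
\end{thm}

\begin{proof}
Here $\tilde\nu(du)=|u|^{-1}e^{-|u|}du$. Let first $\theta<4$. Fix
$\theta/4<\alpha<1$, and let $m=(\log d)^\alpha$. Let $g$ be the convex function
which vanishes on $(-\infty,0]$ and has
$$g'(x)=\sqrt{\frac2{m+1}}\;e^{\min(x,m)/2},\qquad x>0.$$
Then $\bbe g'(X_1)^2=1$. With $A=\{(x,u):x\ge0,\ u\ge1,\ x+u\le m\}$ in
Lemma~\ref{test},
$$\cE=\frac4{m+1}\int_1^m(m-u)(1-e^{-u/2})^2\,\frac{du}u=4\log m+O(1).$$
The density of $X_1+u$ with respect to $\mu$ is at most $e^{|u|}$. So \eqref{div}
holds with $|p|\le\|v\|_\infty\int_1^m(e^u+1)\tilde\nu(du)\le Ce^{m/2}\log m$, and
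for large $d$ we can take $B=e^m=d^{o(1)}$. Fix $\eta>0$ such that
$4\alpha/(1+2\eta)>\theta/(1-\eta)$. Lemma~\ref{test} then gives the lower bound.

For the upper bound, we show that
\begin{equation}\label{loglog}
\kappa_d\le4\log\log d+O(1).
\end{equation}
Let $T=2\log d$. For a $1$-Lipschitz $\psi$, the range $|u|>T$ contributes at most
$d\int_{|u|>T}u^2\tilde\nu(du)=o(1)$ to $\Gamma\psi$. Next, let $g:\bbr\to\bbr$ be
Lipschitz, and let $I_\pm=\bbe[g'(X_1)^2{\bf 1}_{\pm X_1>0}]$. For $s>0$, we have
$\bbe g'(X_1+s)^2\le e^sI_++I_-$. So \eqref{cs} gives, for $u>0$,
$$\bbe(g(X_1+u)-g(X_1))^2\le4(e^{u/2}-1)^2I_++4(e^{u/2}-1)I_-.$$
The integral of the right hand side over $(0,T]$, with respect to $\tilde\nu$, is
at most $(4\log T+C)I_++CI_-$. Over $[-T,0)$, the roles of $I_+$ and $I_-$ are
exchanged. The range $|u|\le T$ thus contributes at most
$(4\log T+C)\bbe g'(X_1)^2$. Applying this to the sections of $\psi$ and summing
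over $k$ proves \eqref{loglog}.

If $\theta>4$, the majorant of Theorem~\ref{convex} therefore satisfies
$\psi(X)=f(X)$ with probability at least $1-4/\theta-o(1)$. By the Poincar\'e
inequality for the exponential law \cite{bl1}, every $1$-Lipschitz function of $X$
has variance at most $4$, and \eqref{cantelli} concludes.
\end{proof}

\begin{rem}\label{last}
(i) To bring the right hand side of \eqref{hr} below $e^{-1/2}$ with a majorant
such that $\sup\Gamma\phi=V$, one needs a deviation from $\bbe f(X)$ of at least
$S(f,V)+\sqrt V$. Minimize this quantity over $V$, and take the worst convex
$1$-Lipschitz $f$. By Theorems~\ref{poisson} and \ref{expo}, the result is
asymptotic to $\sqrt{L_d}$ in the Poisson case and to $2\sqrt{\log\log d}$ in the
exponential case. In both cases the true deviations are dimension free, by
\cite{bg,as} and by \cite{t} respectively. So \eqref{hr}, applied to a majorant,
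cannot recover Talagrand's inequality, even for convex functions.

(ii) The shift is removed in \cite{hmr} for the Euclidean norm and, under some
assumptions, for the $\ell^p$-norms with $2\le p<\infty$. The proofs there return to
the covariance representation behind \eqref{hr} and avoid the supremum in
$h_\phi$. Our lower bounds do not apply to such arguments. They show that some
departure from the majorant method is needed to cover all convex functions, and in
the Poisson case all norms.

(iii) Theorem~\ref{poisson} can also be read as a comparison of two ways to
measure the distance to a Poisson vector $X$. For an integrable vector $Y$, let
$\Delta(Y)$ be the supremum of $\bbe\phi(Y)-\bbe\phi(X)$ over the Lipschitz $\phi$
with $\Gamma\phi\le1$. Quantities of this type are studied in \cite{fs}. For
$\theta>1$ and $d$ large, \eqref{transition} gives
$$\sup_f\left(\bbe f(Y)-\bbe f(X)\right)\le\sqrt{\theta L_d}\,\Delta(Y)+C(\theta),$$
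where $f$ ranges over the convex $1$-Lipschitz functions. The left hand side is the
dual form of the barycentric transport cost of order one of \cite{grst}. The
vectors $X^\tau$ in the proof of Theorem~\ref{poisson} show that the inequality
fails for every $\theta<1$.
\end{rem}

For convex functions, these results settle what the majorant method gives in the
two main examples of \cite{hr}, outside the critical values of $\theta$. For
concave functions our bounds do not match. In the Poisson case, we have only placed
the transition between the orders $L_d$ and $L_d^2$, and the powers of $\log d$ in
Theorem~\ref{concave} are not claimed to be optimal. We also do not know whether,
for the exponential law, an arbitrary $1$-Lipschitz function has a majorant whose
shift and discrete gradient are both bounded by a power of $\log d$.

\end{document}
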